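# Tiered Reinforcement Learning Revisited: A Short Proof of Constant Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang et al. (2022) showed that Pessimistic Value Iteration, trained on the data of an online learner with logarithmic regret, has regret bounded independently of the number of episodes. We give a short, self-contained proof that covers both unique and non-unique optimal policies. The proof compares the pessimistic policy with the policies that collected the data, so it needs no construction of a well-covered optimal policy. We also show by counterexample that the published bounds need two corrections: they must be quadratic in the scale of the bonus, and the bound for a unique optimal policy needs one more additive term. We prove the theorem with these corrections.

## 1 Introduction

A clinic or a recommendation service often has two kinds of users: some accept experimental options, and others want the best option known so far. Huang et al. (2022) model this as *tiered reinforcement learning*. An online algorithm $\mathrm{Alg}^{\mathrm O}$ serves the first group, and an exploitation algorithm $\mathrm{Alg}^{\mathrm E}$ uses the resulting data to serve the second. Their main result, Theorem 4.9, says that Pessimistic Value Iteration (PVI) has constant regret as $\mathrm{Alg}^{\mathrm E}$ whenever $\mathrm{Alg}^{\mathrm O}$ has logarithmic regret with high probability.

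Their proof uses three intermediate theorems and eleven lemmas. It builds clipped value functions, bounds visit counts from below, selects a well-covered optimal policy by a combinatorial argument, and integrates the bonus between two burn-in times. This suggests a question:

> **Can constant regret be proved by following the policies that $\mathrm{Alg}^{\mathrm O}$ actually plays?**

**Our first contribution** is such a proof (Sec. 4, with all details in Appx. B). The loss of PVI is controlled by the loss of *any* deterministic policy plus the clipped bonuses along that policy. We use this inequality twice.

- Compared with the *current* online policy, PVI has logarithmic regret, because every bonus charged comes with a new sample.
- Compared with the *best earlier* online policy, PVI is optimal with high probability after polynomially many episodes.

The total regret is therefore a logarithmic bound evaluated at a fixed time. That time appears only inside a logarithm, so a crude estimate of it suffices. The only concentration result used is the Azuma–Hoeffding inequality.

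**Our second contribution** is to correct the statement. The published bounds are false as printed, although their qualitative conclusion is right. Sec. 3 gives a lower bound forcing each of our two changes.

**Our third contribution** is a by-product. For a unique optimal policy, the dependence on the minimal gap improves from $\Delta^{-2}$ to $\Delta^{-1}$, up to logarithms (Sec. 4.4).

**Closest Related Work.** The setting and the theorem are due to Huang et al. (2022), and we know of no other proof of it. Our Lemma 4.1 reproves facts from their Appx. E and Lemma F.7, using their conversion of a policy into an optimal one. Huang and He (2023) allow the tiers to face different tasks, but assume unique optimal policies. Wang et al. (2022) and Nguyen-Tang et al. (2023) prove gap-dependent bounds for pessimism under coverage assumptions. The latter also run a pessimistic algorithm on a sequence of partial splits of adaptively collected data.

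Several ingredients are borrowed. The surplus decomposition for PVI follows Jin et al. (2021). That pessimism competes with arbitrary policies is well known (e.g., Xie et al., 2021). Clipping is due to Simchowitz and Jamieson (2019), and Dann et al. (2021) analyze it through the first suboptimal action. Summing bonuses over visits is standard for optimistic algorithms (Jaksch et al., 2010). Cutting off a logarithmic bound at a finite time appears in Papini et al. (2021). What we add is the use of the online policies as comparators, which removes the coverage construction.

## 2 Preliminary and Problem Formulation

**Tabular MDPs.** The MDP has $S$ states, $A\ge2$ actions, horizon $H$, initial state $s_1$, transitions $\mathbb P_h$, and known deterministic rewards $r_h\in[0,1]$. We call $x=(h,s,a)$ a *triple*. Write $d^\pi(x)$ for the probability that $\pi$ visits $x$, and put $\langle f,f'\rangle=\sum_x f(x)f'(x)$. With the usual value functions, the *loss* of $\pi$ is
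$$g(\pi)=V_1^*(s_1)-V_1^\pi(s_1)\in[0,H].$$

**Gap-Dependent Setting.** Every gap $V_h^*(s)-Q_h^*(s,a)$ is either zero or at least $\Delta\in(0,H]$. Let $d_{\min}$ be the smallest positive value of $d^\pi(x)$ over all triples and all deterministic optimal policies. We write $|\Pi^*|=1$ if all optimal policies have the same occupancy $d^*$, and $|\Pi^*|>1$ otherwise.

**Protocol and Performance Measure.** In episode $k$, the two algorithms choose $\pi_k^{\mathrm O}$ and $\pi_k^{\mathrm E}$. Only the trajectory of $\pi_k^{\mathrm O}$ joins the dataset. We study
$$\mathrm{Regret}_K(\mathrm{Alg}^{\mathrm E})=\mathbb E\sum_{k=1}^K g(\pi_k^{\mathrm E}).$$

Let $N_k(x)$ and $\widehat{\mathbb P}_{k,h}$ be the visit counts and empirical transitions before episode $k$, with $\widehat{\mathbb P}_{k,h}=0$ at unvisited triples. Given a bonus $b_k$, PVI starts from $\widehat V_{k,H+1}=0$ and computes
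$$\widehat Q_{k,h}=\max\{r_h+\widehat{\mathbb P}_{k,h}\widehat V_{k,h+1}-b_{k,h},\,0\},\qquad \widehat V_{k,h}(s)=\max_a\widehat Q_{k,h}(s,a).$$
The policy $\pi_k^{\mathrm E}$ is any deterministic greedy policy for $\widehat Q_k$.

Fix $\alpha>1$. The hypotheses are Conditions 4.4 and 4.6 of Huang et al. (2022), at their confidence level $\delta_k=k^{-\alpha}$.

**Condition 2.1 (Bonus).** For every $k\ge2$, the following event $\mathcal E_k$ has probability at least $1-k^{-\alpha}$: at every triple, with $1/0=\infty$,
$$|(\widehat{\mathbb P}_{k,h}-\mathbb P_h)\widehat V_{k,h+1}|<b_{k,h}\le B_1\sqrt{\log(B_2k^\alpha)/N_k}.$$

**Condition 2.2 (Online algorithm).** The policies $\pi_k^{\mathrm O}$ are deterministic. For every $k\ge2$, with probability at least $1-k^{-\alpha}$,
$$\sum_{j=1}^k g(\pi_j^{\mathrm O})\le C_1+\alpha C_2\log k.$$

**Conventions.** Here $C_1,C_2\ge0$ and $C=C_1+C_2$. Constants in $O(\cdot)$ depend only on $\alpha$. To absorb lower-order terms, we take $C,B_1,B_2\ge1$ and $B_1^2\ge\Delta$. The last inequality is automatic if $\Delta\le1$, and it holds for the explicit bonus of Huang et al., which has $B_1=HS$.

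## 3 Lower Bounds on $\mathrm{Regret}(\mathrm{Alg}^{\mathrm E})$ and Two Necessary Corrections

For $|\Pi^*|=1$ and $|\Pi^*|>1$ respectively, the published bounds have the orders
$$\sum_{x:\,d^*(x)>0}\left(\frac C\Delta\log\frac{SAHC}{d^*(x)\Delta}+\frac{B_1H}{\Delta}\log\frac{B_2H}{d^*(x)\Delta}\right),\tag{1}$$
$$\sum_{x:\,d^{\pi_{\rm cover}}(x)>0}\left(\frac C\Delta\log\frac{SAHC}{\tilde d(x)\Delta}+\frac{B_1SAH}{d_{\min}\Delta}\log\frac{B_2SAH}{d_{\min}\Delta}\right).\tag{2}$$
The optimal policy $\pi_{\rm cover}$ and the weights $\tilde d(x)\in(0,1]$ come from the coverage construction.

**Theorem 3.1 (Necessity of the corrections).** There are instances satisfying Conditions 2.1 and 2.2 with the following properties, for suitable $K$.

(a) On a fixed MDP with fixed $C$ and $B_2$, the regret is $\Omega(B_1^2\log B_1)$ as $B_1\to\infty$. This occurs both with $|\Pi^*|=1$ and with $|\Pi^*|>1$.

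(b) For every $H\ge2$, there is an instance with $|\Pi^*|=1$ and regret $\Omega\big(\frac{HC}{\Delta}\log\frac1{d_{\min}}\big)$. This is $\Omega(H)$ times (1), even after $B_1$ is replaced by $B_1^2$ and $B_2$ by $B_1B_2$.

Part (a) forces the replacement of $B_1\log(B_2\cdots)$ by $B_1^2\log(B_1B_2\cdots)$. Part (b) forces an extra term in (1). The proof is in Appx. A and is not needed for the upper bounds.

## 4 Competing with the Online Policies and Constant Regret

We state three lemmas and then the main theorem. Their proofs are in Appx. B. The two cases use different choices of a set of triples $\mathcal X$ and a clipping level $\varepsilon$:

| Case | $\mathcal X$ | $\varepsilon$ |
|---|---|---|
| (i) unique optimal policy | $\{x:d^*(x)>0\}$ | $\Delta/(2H)$ |
| (ii) several optimal policies | all $SAH$ triples | $d_{\min}\Delta/(2H)$ |

Put $\kappa=B_1^2/\varepsilon$ and $\ell=1+\log B_2$. With $\mathrm{Clip}[y\mid\varepsilon]=y\,\mathbb I[y\ge\varepsilon]$, define
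$$\varphi_k(0)=H,\qquad \varphi_k(n)=\mathrm{Clip}\Big[\min\Big\{H,\,2B_1\sqrt{\log(B_2k^\alpha)/n}\Big\}\,\Big|\,\varepsilon\Big]\quad(n\ge1).$$
This function is nonincreasing in $n$, nondecreasing in $k$, and takes values in $\{0\}\cup[\varepsilon,H]$.

### 4.1 Pessimistic Value Iteration and its Comparison Property

For a deterministic policy $\pi$, let $\sigma$ be the first step at which it takes an action with positive gap, with $\sigma=H+1$ if there is none. Its occupancy before that step is
$$q^\pi(h,s,a)=\Pr\nolimits_\pi(s_h=s,\ a_h=a,\ \sigma>h)\le d^\pi(h,s,a).$$

**Lemma 4.1 (First mistake).** For every deterministic $\pi$:

(a) $\Pr_\pi(\sigma\le H)\le g(\pi)/\Delta$.

(b) Either $g(\pi)=0$ or $g(\pi)\ge d_{\min}\Delta$.

(c) In case (i), $q^\pi\le d^*$, and $\sum_{s,a}(d^*-q^\pi)(h,s,a)\le g(\pi)/\Delta$ for each $h$.

**Lemma 4.2 (Comparison).** On $\mathcal E_k$, simultaneously for all deterministic $\pi$,
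$$\tfrac12\,g(\pi_k^{\mathrm E})\le\frac H\Delta\,g(\pi)+\sum_{x\in\mathcal X}d^\pi(x)\,\varphi_k(N_k(x)).$$

The comparator $\pi$ need not be optimal, and it may depend on the data.

### 4.2 Analysis of $\mathrm{Alg}^{\mathrm O}$

Each visit to a triple raises its count, so the online policies accumulate few clipped bonuses. They also accumulate little loss. By averaging, one of them is good in both respects.

**Lemma 4.3 (Online policies as comparators).**

(a) For every triple $x$ and integer $T\ge1$,
$$\mathbb E\sum_{k\le T}d^{\pi_k^{\mathrm O}}(x)\,\varphi_k(N_k(x))\le H+8\kappa\log(B_2T^\alpha).$$

(b) Fix $\lambda>0$, $\gamma\in(0,H]$, and a set $\mathcal Y$ of $m\ge1$ triples. Suppose that
$$k\ge T(m,\gamma):=\Big\lceil\big(8\alpha(\lambda C+mH^2+m\kappa\ell)/\gamma\big)^4\Big\rceil.$$
Then, with probability at least $1-2k^{-\alpha}$, some $j\le k$ satisfies
$$\lambda\,g(\pi_j^{\mathrm O})+\sum_{x\in\mathcal Y}d^{\pi_j^{\mathrm O}}(x)\,\varphi_k(N_k(x))<\gamma.$$

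### 4.3 Main Results and Analysis

In early episodes, we apply Lemma 4.2 to $\pi_k^{\mathrm O}$ and sum using Lemma 4.3(a). In late episodes, Lemma 4.3(b) pushes either a clipped bonus or the loss of PVI below its smallest positive value, so that quantity vanishes.

**Theorem 4.4 (Constant exploitation regret).** Under Conditions 2.1 and 2.2, the following hold for every $K\ge1$.

(i) If $|\Pi^*|=1$, then
$$\mathrm{Regret}_K(\mathrm{Alg}^{\mathrm E})=O\Bigg(\frac{HC}\Delta\log\frac1{d_{\min}}+\sum_{x:\,d^*(x)>0}\Big(\frac C\Delta\log\frac{2HC}\Delta+\frac{B_1^2H}\Delta\log\frac{2B_1B_2H}{d^*(x)\Delta}\Big)\Bigg).$$

(ii) If $|\Pi^*|>1$, then
$$\mathrm{Regret}_K(\mathrm{Alg}^{\mathrm E})=O\left(\frac{HC}\Delta\log\frac{2HC}\Delta+\frac{B_1^2SAH^2}{d_{\min}\Delta}\log\frac{2B_1B_2SAH}{d_{\min}\Delta}\right).$$

### 4.4 Interpretation of Results

Apart from the two corrections forced by Theorem 3.1, these bounds are at least as strong as (1) and (2). For (1), compare the summands. For (2), every policy visits at least $H$ triples and $\tilde d\le1$, so the comparison holds for every choice of $\pi_{\rm cover}$.

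For known online algorithms, $C$ scales as $1/\Delta$, so these bounds scale as $1/\Delta^2$. Huang et al. (2022, Sec. 4.2.4) conjectured that further constraints on $\mathrm{Alg}^{\mathrm O}$ would allow an improvement. The next bound needs no further constraint, at the price of counting all $SAH$ triples.

**Corollary 4.5.** Under the same conditions, if $|\Pi^*|=1$, then
$$\mathrm{Regret}_K(\mathrm{Alg}^{\mathrm E})=O\left(\Big(C+\frac{B_1^2SAH^2}\Delta\Big)\log\frac{2B_1B_2CSAH}{d_{\min}\Delta}\right).$$

## 5 Conclusion

Constant exploitation regret follows from one comparison inequality and a count of visits. The comparator may change from episode to episode, so the online learner can switch freely among optimal policies. It would be interesting to know whether specific bonuses allow the factor $1/d_{\min}$ in case (ii) to be replaced by a logarithm.

## References

- C. Dann, T. V. Marinov, M. Mohri, and J. Zimmert. Beyond value-function gaps: Improved instance-dependent regret bounds for episodic reinforcement learning. NeurIPS, 2021. arXiv:2107.01264.
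- J. Huang and N. He. Robust knowledge transfer in tiered reinforcement learning. NeurIPS, 2023. arXiv:2302.05534.
- J. Huang, L. Zhao, T. Qin, W. Chen, N. Jiang, and T.-Y. Liu. Tiered reinforcement learning: Pessimism in the face of uncertainty and constant regret. NeurIPS, 2022. arXiv:2205.12418.
- T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.
- Y. Jin, Z. Yang, and Z. Wang. Is pessimism provably efficient for offline RL? ICML, 2021. arXiv:2012.15085.
- T. Nguyen-Tang, M. Yin, S. Gupta, S. Venkatesh, and R. Arora. On instance-dependent bounds for offline reinforcement learning with linear function approximation. AAAI, 2023. arXiv:2211.13208.
- M. Papini, A. Tirinzoni, A. Pacchiano, M. Restelli, A. Lazaric, and M. Pirotta. Reinforcement learning in linear MDPs: Constant regret and representation selection. NeurIPS, 2021.
- M. Simchowitz and K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. NeurIPS, 2019. arXiv:1905.03814.
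- X. Wang, Q. Cui, and S. S. Du. On gap-dependent bounds for offline reinforcement learning. NeurIPS, 2022. arXiv:2206.00177.
- T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS, 2021. arXiv:2106.06926.

## Appendix A. Lower Bounds

**Proof of Theorem 3.1.** Take states $u,v,z$, with initial state $u$, and let $0<p\le1/2$.

- The state $z$ is absorbing and pays nothing.
- At $u$ and $v$, action $1$ pays $1$ and all other actions pay $0$.
- At $u$ and $v$, action $A$ leads to $z$. Every other action leads to $u$, except that at step $1$ it leads to $v$ with probability $p$.

Then $\Delta=1$ and $|\Pi^*|=1$. The optimal policy visits $H+1$ triples. The triple $(2,v,1)$ has occupancy $d_{\min}=p$, and the others have occupancy at least $1/2$.

Use the bonus $b_k=B_1\sqrt{\log(B_2/\delta_k)/N_k}$ with $B_1\ge H$ and $B_2=3AH$, and break ties toward action $A$. Both online algorithms below are tailored to the instance, as is the one in Appx. C.2 of Huang et al. Both play action $1$ at step $1$.

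The only visited triple with a random transition is therefore $(1,u,1)$, which has $k-1$ independent samples. Its estimation error is at most $H|\hat p-p|$, where $\hat p$ is the empirical frequency of $v$. Hoeffding's inequality bounds the failure probability in Condition 2.1 by $2(\delta_k/B_2)^2\le\delta_k$. Note also that $\widehat Q_k(x)=0$ whenever $b_k(x)\ge H$.

*(a)* Take $H=A=2$, $p=1/2$, $C_1=C_2=1$ and $B_1\ge4$. Let $\mathrm{Alg}^{\mathrm O}$ always play action $1$. For $2\le k\le\frac14B_1^2\log B_1$, all bonuses are at least $2$, as one checks separately for $k\le B_1$ and $k>B_1$. In each such episode, PVI plays action $A$ and loses $2$. Adding a duplicate of action $1$ gives the example with $|\Pi^*|>1$.

*(b)* Take $B_1=3H$, which gives the explicit bonus of Huang et al. For an integer $t\ge1$, set
$$C_1=C_2=H^3,\qquad p=3^{-t},\qquad n=H^3t,\qquad A=n+2,\qquad K=n/p.$$
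Let $\mathrm{Alg}^{\mathrm O}$ play action $1$, with one exception. During the first $K$ episodes, at step $2$ in state $v$, it plays the first action in $\{2,\dots,n+1\}$ not yet tried there, if one remains.

Its loss through episode $k$ is at most $p\min\{k,K\}\le H^3(1+\log k)$. This inequality holds at $k=1$ and $k=K$, between them by concavity, and afterwards by monotonicity. So Condition 2.2 holds.

For $k\le K/2$, Markov's inequality shows that, with probability at least $1/2$, the state $v$ has been visited at most $n$ times. Every action there then has count at most one and bonus at least $H$, so PVI selects $A$ there. Its policy either plays $A$ at step $1$ or reaches $v$ with probability $p$. In both cases it loses at least $p(H-1)$. Hence
$$\mathrm{Regret}_K(\mathrm{Alg}^{\mathrm E})\ge\tfrac12\lfloor K/2\rfloor\,p(H-1)=\Omega(H^4t)=\Omega\Big(\frac{HC}\Delta\log\frac1{d_{\min}}\Big).$$
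Expression (1), even with the correction in $B_1$, is $O(H^3t+H^4\log(Ht))$. Taking $t$ large finishes the proof. ∎

Both discrepancies arise in Appx. F.4 of Huang et al. (2022). The time after which the clipped bonus vanishes is stated without its dependence on $B_1$. A factor $H$ in the burn-in estimate is dropped when the estimates are combined.

## Appendix B. Analysis of Pessimistic Value Iteration

### B.1 Proof of Lemma 4.1

Telescoping $V^*$ along a trajectory gives $g(\pi)=\mathbb E_\pi\sum_h\big(V_h^*(s_h)-Q_h^*(s_h,a_h)\big)$. This implies (a).

Replace each positive-gap action of $\pi$ by a zero-gap action, obtaining a deterministic optimal policy $\pi^\circ$. Run both policies with the same randomness. They take the same actions before step $\sigma$ and visit the same states up to and including step $\sigma$.

If $g(\pi)>0$, let $h\le H$ be the smallest value that $\sigma$ takes with positive probability, and let $s$ be a state where this happens. Since $\sigma\ge h$ almost surely,
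$$\Pr\nolimits_\pi(\sigma=h,\ s_h=s)=\Pr\nolimits_{\pi^\circ}(s_h=s)\ge d_{\min}.$$
Together with (a), this gives (b).

In case (i), the coupling gives $q^\pi\le d^{\pi^\circ}=d^*$. At step $h$, the total masses of $q^\pi$ and $d^*$ differ by $\Pr_\pi(\sigma\le h)$. So (c) follows from (a). ∎

### B.2 Proof of Lemma 4.2

Drop the index $k$, and write $\hat\pi=\pi_k^{\mathrm E}$ and $\varphi(x)=\varphi_k(N_k(x))$. We may assume $g(\hat\pi)>0$.

Put $y_h=r_h+\mathbb P_h\widehat V_{h+1}\ge0$, and define the surplus $e=y-\widehat Q$. On $\mathcal E_k$ we have $\max\{0,y-2b\}\le\widehat Q\le y$. Backward induction then gives $y_h\le H-h+1$. Therefore
$$0\le e\le\min\{H,2b\}\le\varepsilon+\varphi.\tag{3}$$

For a deterministic $\pi$ and $a=\pi_h(s)$, the inequality $\widehat V_h(s)\ge\widehat Q_h(s,a)$ gives
$$(V_h^\pi-\widehat V_h)(s)\le e(h,s,a)+\mathbb P_h(V_{h+1}^\pi-\widehat V_{h+1})(s,a),$$
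with equality for $\pi=\hat\pi$. Unrolling,
$$(V_1^\pi-\widehat V_1)(s_1)\le\langle d^\pi,e\rangle,\qquad\text{with equality for }\pi=\hat\pi.\tag{4}$$

The one-step inequality also holds with $V^*$ in place of $V^\pi$ whenever $a$ has zero gap. Unroll this version along $\pi$ until step $\sigma$. If $\sigma\le H$, use $V^*_\sigma-\widehat V_\sigma\le H$ there. By Lemma 4.1(a),
$$(V_1^*-\widehat V_1)(s_1)\le\langle q^\pi,e\rangle+\frac H\Delta\,g(\pi).$$
Subtract the equality in (4) and apply (3):
$$g(\hat\pi)\le\frac H\Delta g(\pi)+\langle q^\pi-d^{\hat\pi},e\rangle\le\frac H\Delta g(\pi)+\langle q^\pi,\varphi\rangle+\varepsilon\sum_x\big(q^\pi(x)-d^{\hat\pi}(x)\big)_+.$$

The last term is at most $g(\hat\pi)/2$ in both cases.

- In case (i), Lemma 4.1(c) bounds the sum by $\sum_x(d^*-q^{\hat\pi})(x)\le Hg(\hat\pi)/\Delta$.
- In case (ii), the sum is at most $H$, and $\varepsilon H=d_{\min}\Delta/2\le g(\hat\pi)/2$ by Lemma 4.1(b).

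Finally, $q^\pi\le d^\pi$, and $q^\pi$ vanishes outside $\mathcal X$. ∎

### B.3 Proof of Lemma 4.3

Let $I_j(x)$ indicate that the $j$-th online trajectory visits $x$. Given the past and $\pi_j^{\mathrm O}$, its mean is $d^{\pi_j^{\mathrm O}}(x)$. Each visit raises the count by one. So, with $\beta=2B_1\sqrt{\log(B_2k^\alpha)}$,
$$\sum_{j\le k}I_j(x)\,\varphi_k(N_j(x))\le H+\sum_{1\le n\le\beta^2/\varepsilon^2}\frac\beta{\sqrt n}\le H+\frac{2\beta^2}\varepsilon=H+8\kappa\log(B_2k^\alpha).\tag{5}$$
For (a), take expectations in (5) with $k=T$, and use $\varphi_j\le\varphi_T$ for $j\le T$.

For (b), the Azuma–Hoeffding inequality states that a sum of $k$ martingale differences, each bounded by $M$ in absolute value, exceeds $M\sqrt{2\alpha k\log k}$ with probability at most $k^{-\alpha}$. Apply it to the conditional mean of $Y_j$ minus $Y_j$, where
$$Y_j=\sum_{x\in\mathcal Y}I_j(x)\,\varphi_k(N_j(x))\in[0,H^2].$$
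Combine this with (5) and Condition 2.2. With probability at least $1-2k^{-\alpha}$,
$$\begin{aligned}
&\sum_{j\le k}\Big(\lambda g(\pi_j^{\mathrm O})+\sum_{x\in\mathcal Y}d^{\pi_j^{\mathrm O}}(x)\,\varphi_k(N_j(x))\Big)\\
&\quad\le\lambda(C_1+\alpha C_2\log k)+m\big(H+8\kappa\log(B_2k^\alpha)\big)+H^2\sqrt{2\alpha k\log k}\\
&\quad<8\alpha(\lambda C+mH^2+m\kappa\ell)\,k^{3/4}\le\gamma k.
\end{aligned}$$
The last line uses $\log k\le\sqrt k$ and $k\ge T(m,\gamma)$. Some summand is therefore less than $\gamma$. Replacing $N_j$ by $N_k$ cannot increase it. ∎

### B.4 Proof of Theorem 4.4

Set $\lambda=H/\Delta$. For $x\in\mathcal X$, define
$$T_x=T(1,\varepsilon d^*(x))\ \text{ in case (i)},\qquad T_x=T(SAH,d_{\min}\Delta/2)\ \text{ in case (ii)},$$
and let $T=\max_xT_x$.

**Step 1: Cut off the comparison.** We claim that for each $k$, with probability at least $1-3|\mathcal X|k^{-\alpha}$,
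$$\tfrac12g(\pi_k^{\mathrm E})\le\mathbb I[k\le T]\,\lambda g(\pi_k^{\mathrm O})+\sum_{x\in\mathcal X}\mathbb I[k\le T_x]\,d^{\pi_k^{\mathrm O}}(x)\,\varphi_k(N_k(x)).\tag{6}$$
The claim is vacuous for $k=1$. For $k\ge2$, work on $\mathcal E_k$ and on the at most $|\mathcal X|$ events from Lemma 4.3(b) used below.

*Case (i).* For each $x$ with $k>T_x$, apply Lemma 4.3(b) to $\{x\}$. By Lemma 4.1(c) and $\varphi_k\le H$, the resulting $j$ satisfies
$$d^*(x)\,\varphi_k(N_k(x))\le\lambda g(\pi_j^{\mathrm O})+d^{\pi_j^{\mathrm O}}(x)\,\varphi_k(N_k(x))<\varepsilon d^*(x).$$
Hence $\varphi_k(N_k(x))=0$. Now (6) is Lemma 4.2, with $\pi=\pi_k^{\mathrm O}$ if $k\le T$ and with $\pi$ optimal if $k>T$.

*Case (ii).* For $k\le T$, (6) is Lemma 4.2 with $\pi=\pi_k^{\mathrm O}$. For $k>T$, apply Lemma 4.3(b) to $\mathcal X$ and use the resulting $\pi_j^{\mathrm O}$ in Lemma 4.2. This gives $g(\pi_k^{\mathrm E})<d_{\min}\Delta$, so $g(\pi_k^{\mathrm E})=0$ by Lemma 4.1(b).

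**Step 2: Sum over episodes.** Failures of (6) cost at most $3H|\mathcal X|\sum_kk^{-\alpha}=O(H|\mathcal X|)$ in expectation. Failure of Condition 2.2 at time $T$ costs at most $HT\cdot T^{-\alpha}\le H$ over the first $T$ episodes. Outside these failures, sum (6) using Condition 2.2 and Lemma 4.3(a):
$$\mathrm{Regret}_K(\mathrm{Alg}^{\mathrm E})=O\Big(\lambda C\log T+\sum_{x\in\mathcal X}\big(H+\kappa\log(B_2T_x)\big)\Big).\tag{7}$$
This bound is already independent of $K$.

**Step 3: Simplify the logarithms.** Put $\rho=\lambda C=HC/\Delta$. Our conventions give
$$\rho\ge1,\qquad \max\{2H,1/\varepsilon\}\le\kappa\le(B_1/\varepsilon)^2,\qquad \log\ell\le\log B_2.$$
We separate cross terms with the inequality $u\log v\le u\log u+v$, valid for $u,v>0$.

In case (i), $\log T_x=O(\log(\rho\kappa\ell/d^*(x)))$. The cross terms satisfy
$$\rho\log(\kappa\ell)\le\rho\log\rho+\kappa\ell,\qquad \kappa\log\rho\le\kappa\log(H\kappa)+C/\Delta.$$
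So (7) is
$$O\Big(\rho\log\frac\rho{d_{\min}}+\sum_{x\in\mathcal X}\Big(\frac C\Delta+\kappa\log\frac{B_2\kappa}{d^*(x)}\Big)\Big).$$
Since $|\mathcal X|\ge H$, we have $\rho\log\rho\le|\mathcal X|\frac C\Delta\log\rho$. Substituting $\kappa=2B_1^2H/\Delta$ gives (i).

In case (ii), put $M=SAH\kappa$. Then $\log T=O(\log(\rho M\ell))$, and
$$\rho\log(M\ell)\le\rho\log\rho+M\ell,\qquad M\log\rho\le M\log M+\rho.$$
So (7) is $O(\rho\log(2\rho)+M\log(B_2M))$. Since $M=2B_1^2SAH^2/(d_{\min}\Delta)\le(SAB_1/\varepsilon)^4$, this gives (ii). ∎

### B.5 Proof of Corollary 4.5

Take $\varepsilon=\Delta/(2H)$ and use the notation of B.2. On $\mathcal E_k$, (3) and (4) give, for every deterministic $\pi$,
$$g(\hat\pi)\le g(\pi)+\langle d^\pi,\varphi\rangle+\varepsilon\sum_x\big(d^\pi(x)-d^{\hat\pi}(x)\big)_+.$$
All occupancies have total mass $H$, so the sum equals $\frac12\|d^\pi-d^{\hat\pi}\|_1$. By the triangle inequality through $d^*$ and Lemma 4.1(c), it is at most $H(g(\pi)+g(\hat\pi))/\Delta$. Hence
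$$\tfrac12g(\hat\pi)\le\tfrac32g(\pi)+\langle d^\pi,\varphi\rangle.$$

Repeat Steps 1 and 2 of case (ii), using this inequality in place of Lemma 4.2. Take $\lambda=3/2$, let $\mathcal X$ be all triples, and keep $\varepsilon=\Delta/(2H)$. Then (7) holds with $T_x=T=T(SAH,d_{\min}\Delta/2)$. Since
$$\log T=O\Big(\log\frac{2B_1B_2CSAH}{d_{\min}\Delta}\Big),$$
the corollary follows. ∎
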